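# Feedback and Reproducing Kernels for the Finite-Horizon Regulator of Well-Posed Systems with Finitely Many Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the finite-horizon Linear Quadratic Regulator (LQR), without terminal cost, for an arbitrary time-invariant well-posed linear system with finitely many inputs. Control and observation may both be unbounded, and the output may be infinite dimensional. The cost is assumed coercive. Its weights may have any sign and may depend on time, with finite $p$-variation for some $p<\infty$. We obtain a well-posed optimal feedback, a differential Riccati equation, and a closed-loop formula for the reproducing kernel of the controlled trajectories. The proof rests on a new causal factorization theorem. All three conclusions can fail with infinitely many inputs and constant indefinite weights. They can also fail with one input and nonnegative weights that are merely continuous in time.

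## I. Introduction

Extending the finite dimensional work [2], Aubin-Frankowski and Bensoussan [1] showed that the trajectories of a parabolic system with bounded control operator, normed by the LQR cost, form a Reproducing Kernel Hilbert Space (RKHS) with kernel
$$
K(s,t)=\Phi(s,0)(J_0+P(0))^{-1}\Phi^*(t,0)+\int_0^{\min(s,t)}\Phi(s,\tau)BN^{-1}B^*\Phi^*(t,\tau)\,d\tau. \tag{1}
$$
Here $P$ solves the Riccati equation and $\Phi$ is the optimal evolution family. They left open the hyperbolic case and that of unbounded $B$.

Behind (1) lies the change of input $v=N^{1/2}(u+N^{-1}B^*Py)$. It factors the operator $W$ of the cost as $W=X^*X$, with $X$ and $X^{-1}$ causal. The relation between such factorizations and feedback is classical, see e.g. [11]. With unbounded operators, $B^*P$ need not make sense, and the existence of $X$ becomes the main difficulty.

On an infinite horizon with constant weights, $X$ is a spectral factor. This underlies the theory of Staffans [4] and of M. Weiss and G. Weiss [5] for well-posed systems, continued in [6]–[8]. On a finite horizon, the differential Riccati theories known to us need more structure, such as an analytic semigroup, a smoothing observation [10], or the assumptions of Pritchard and Salamon [9]. No general factorization is available, since Larson [13] proved that coercive operators without causal factor exist. Gohberg and Krein [12] factor perturbations of the identity in the Macaev ideal. Bessonov [14], answering a question of L. Sakhnovich, factors scalar Wiener–Hopf operators by means of canonical systems. In general our $W$ belongs to neither class.

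We prove a factorization theorem under two hypotheses, Sobolev regularity and a commutator estimate. It contains Bessonov's theorem, and it applies to every coercive element of the algebra generated by bounded matrix Fourier multipliers and matrix functions of finite $p$-variation.

Section II states the control problem, and Section III proves the factorization (Theorem 1). Section IV derives the feedback, the Riccati equation and the kernel (Theorem 2). Section V shows that the assumptions on the input space and on the weights cannot be dropped (Theorem 3).

## II. Linear Quadratic Regulator for well-posed systems

### A. Notation and statement of the problem

Let $H,U,Z$ be separable complex Hilbert spaces. We consider a time-invariant well-posed linear system
$$
\tfrac{dy}{dt}=Ay+Bu,\qquad z=C(y,u), \tag{2}
$$
and use the following standard facts [3, Chs. 2 and 4].

- Each initial condition $y(s)=x\in H$ and each $u\in L^2(s,T;U)$ give a trajectory $(y,z)\in C([s,T];H)\times L^2(s,T;Z)$, linear and bounded in $(x,u)$. Trajectories can be translated, restricted and concatenated.
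- The input-output map $D$ is a causal convolution whose transfer function is bounded on a right half-plane.
- $C$ is bounded on $\mathcal D=\{(x,a)\in H\times U: Ax+Ba\in H\}$, equipped with the graph norm.
- If $u\in H^1$ and $(x,u(s))\in\mathcal D$, the trajectory is *classical*: $y\in C^1$, $(y,u)$ is continuous in $\mathcal D$, (2) holds pointwise, and $(y',z')$ is the trajectory with data $(Ax+Bu(s),u')$.

The cost is
$$
\mathcal J_s(x,u)=\int_s^T\ell_t(z(t),u(t))\,dt,\qquad \ell_t(z,u)=(M(t)z,z)+(N(t)u,u), \tag{3}
$$
with bounded measurable self-adjoint weights. Cross terms are obtained by appending $u$ to $z$. We always assume coercivity:
$$
\mathcal J_0(0,u)\ge\nu\|u\|_{L^2}^2\quad\text{for some }\nu>0. \tag{4}
$$
This is automatic if $M\ge0$ and $N\ge\nu$. A weight has *finite $p$-variation*, $1\le p<\infty$, if the sums $\sum_i\|M(t_{i+1})-M(t_i)\|^p$ are bounded over all partitions. Examples are weights of bounded variation and piecewise Hölder weights of any exponent.

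### B. The open-loop solution

Let $\mathcal U=L^2(0,T;U)$, and let $\mathcal U_t$ be the subspace of controls vanishing before $t$. Define $W$ by
$$(Wu,u)=\|u\|_W^2=\mathcal J_0(0,u).$$
Let $\Pi_t$ be the $W$-orthogonal projection onto $\mathcal U_t$. This family is decreasing and strongly continuous. Hence
$$Q([s,t])=\Pi_s-\Pi_t$$
defines a projection-valued measure without atoms. The control $Q([0,t])u$ is the cheapest one that agrees with $u$ before $t$.

Let $z^{s,x}$ be the uncontrolled output issued from $(s,x)$, extended by zero before $s$. Completing the square gives, for $u\in\mathcal U_s$,
$$
\mathcal J_s(x,u)=(P(s)x,x)+\|u-O_sx\|_W^2,\qquad O_sx=-\Pi_sW^{-1}D^*Mz^{s,x}. \tag{5}
$$
The operators $O_s$ and $P(s)$ are uniformly bounded. The first family is strongly continuous, the second is weakly continuous, and $P(T)=0$. We write $\Phi(t,s)x$ for the optimal state. By uniqueness of the minimizer, $\Phi$ is an evolution family.

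## III. Causal factorization

### A. The factorization theorem

In this section we work on $L^2=L^2(\mathbb R;\mathbb C^m)$, with $\mathcal U_t,\Pi_t,Q$ defined as above for all real $t$. We denote by $\|\cdot\|_\sigma$ the norm of the Sobolev space $H^\sigma$, and by $\mathfrak S_q$ the Schatten class. Set
$$S_ru=u(\cdot-r),\qquad \Theta_{r,\eta}=\frac1\eta\int_r^{r+\eta}S_s\,ds\qquad(r\ge0,\ \eta>0).$$

**Theorem 1.** *Let $m<\infty$, and let $W\ge\nu>0$ be bounded and self-adjoint on $L^2$. Assume that*

*(H1) $W$ is bounded on $H^\sigma$ for some $\sigma\in(0,\frac12)$;*

*(H2) $\|[\Theta_{r,\eta},W]\|_{\mathfrak S_q}\le c_0(1+r/\eta)$ for some $q\in[2,\infty)$, some $c_0$, and all $r,\eta$.*

*Then $W=X^*X$ for a bounded invertible $X$ such that $X\mathcal U_t=\mathcal U_t$ for all $t$.*

We shall prove that $Q$ is absolutely continuous and has multiplicity $m$ almost everywhere. Spectral multiplicity theory then gives a unitary $X:(L^2,\|\cdot\|_W)\to L^2$ with $XQ(E)=1_EX$, which is the required factor.

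Constants implicit in $\lesssim$ depend only on $m,\nu,\|W\|$ and the constants in (H1), (H2). They remain uniform when $W$ is conjugated by a *zoom*
$$u\mapsto\lambda^{-1/2}u(t_0+\cdot/\lambda),\qquad t_0\in\mathbb R,\ \lambda\ge1.$$
Indeed (H2) is invariant, and the squared $H^\sigma$ norm of the zoomed function is comparable to $\|u\|^2+\lambda^{-2\sigma}\|u\|_\sigma^2$. In particular, an estimate proved on $(0,1)$ holds on every unit interval.

### B. Approximate translation invariance

The first lemma uses the interpolation device of Meyers [15].

**Lemma 1.** *For some $\varepsilon\in(0,\sigma]$, depending only on the above constants, we have for all $t$ and all bounded intervals $I$*
$$
\|\Pi_tf\|_\varepsilon\lesssim\|f\|_\varepsilon,\qquad\|Q(I)f\|\lesssim|I|^\varepsilon\|f\|_\varepsilon. \tag{6}
$$

*Proof.* Multiplication by $1_{>t}$ is bounded on $H^\sigma$, uniformly in $t$. Thus
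$$R_t=1_{>t}(\mathrm{Id}-W/\|W\|)1_{>t}$$
is uniformly bounded on $H^\sigma$, and its norm on $L^2$ is at most $1-\nu/\|W\|$. By interpolation, its norm on $H^\varepsilon$ is at most $1-\nu/(2\|W\|)$ for small $\varepsilon$. The first estimate follows from $\Pi_t=\|W\|^{-1}\sum_{k\ge0}R_t^k1_{>t}W$.

For $I=[s,t]$ we have $Q(I)f=Q(I)1_I\Pi_sf$. The Sobolev embedding gives $\|1_Ig\|\lesssim|I|^\varepsilon\|g\|_\varepsilon$, whence the second estimate. ∎

We next record two identities. Fix $f$, and write
$$\mu(E)=\|Q(E)f\|_W^2,\quad w_t=f-\Pi_tf,\quad\Theta=\Theta_{r,\eta},\quad\Gamma=\Theta W-W\Theta.$$
Since $\Theta\mathcal U_t\subset\mathcal U_{t+r}$,
$$
\Theta w_t-(\mathrm{Id}-\Pi_{t+r})\Theta f=\Pi_{t+r}\Theta w_t=e_t-\Pi_{t+r}W^{-1}\Gamma w_t, \tag{7}
$$
where $e_t=\Pi_{t+r}W^{-1}\Theta Ww_t$.

The function $Ww_t$ vanishes after $t$, and $\Pi_sW^{-1}$ annihilates functions vanishing after $s$. Hence $e_t$ depends only on the restriction of $Ww_t$ to $(t-\eta,t)$. On that interval $Ww_t=W(w_t-w_{t-\eta})$. Therefore
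$$\|e_t\|^2\lesssim\mu([t-\eta,t]).$$
Moreover $\Theta=S_r\Theta_{0,\eta}$ and $S_r$ is unitary on $L^2$, so that for every $g$
$$
\|\Theta g\|_W^2=(\Theta_{0,\eta}Wg,\Theta_{0,\eta}g)-(\Gamma g,\Theta g). \tag{8}
$$

**Lemma 2.** *Let $\delta=\varepsilon^2/(3q)$, $\|f\|_\varepsilon\le1$, $0<h\le1$ and $0\le r\le h$. Then $a_t=Q([t,t+h])f$ satisfies*
$$
\frac1h\int_0^1\|a_{t+r}-S_ra_t\|^2dt\lesssim h^{2\delta}, \tag{9}
$$
$$
\frac1h\int_0^1\big|\,\|a_{t+r}\|_W^2-\|a_t\|_W^2\big|\,dt\lesssim h^\delta. \tag{10}
$$

*Proof.* Write $[\![g_t]\!]^2=h^{-1}\int_0^1\|g_t\|^2dt$, and take $\eta=h^{1+2\delta}$. Then
$$\|\Gamma\|_{\mathfrak S_q}\lesssim h^{-2\delta},\qquad[\![e_t]\!]+[\![e_{t+h}]\!]\lesssim(\eta/h)^{1/2}=h^\delta.$$
The norm of $\Theta-\mathrm{Id}$ from $H^\varepsilon$ to $L^2$ is $O(h^\varepsilon)$. The same holds for $\Gamma=[\Theta-\mathrm{Id},W]$.

Set $Q_t=Q([t+r,t+r+h])$. Subtracting (7) at $t$ from (7) at $t+h$ gives
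$$
\Theta a_t-Q_t\Theta f=e_{t+h}-e_t-\Pi_{t+r+h}W^{-1}\Gamma a_t+Q_tW^{-1}\Gamma w_t. \tag{11}
$$
To bound the last two terms, we claim that
$$
\Big(\sum_I\|\Gamma Q(I)f\|^2\Big)^{1/2}\lesssim h^{4\delta} \tag{12}
$$
for every family of nonoverlapping intervals $I\subset[0,3]$ of a common length $l$.

If $l\ge h^\varepsilon$, there are $O(h^{-\varepsilon})$ intervals, and $\|\Gamma Q(I)f\|\lesssim h^\varepsilon$ by (6). The left side is then $O(h^{\varepsilon/2})$, which suffices.

If $l\le h^\varepsilon$, discard the intervals with $\mu(I)=0$ and write $Q(I)f=\mu(I)^{1/2}b_I$. The $b_I$ are $W$-orthonormal and $q\ge2$, so $\sum_I\|\Gamma b_I\|^q\lesssim\|\Gamma\|_{\mathfrak S_q}^q$. By Hölder's inequality and (6),
$$
\Big(\sum_I\mu(I)\|\Gamma b_I\|^2\Big)^{1/2}\lesssim\Big(\sum_I\mu(I)\|\Gamma b_I\|^q\Big)^{1/q}\lesssim l^{2\varepsilon/q}h^{-2\delta}\le h^{4\delta}.
$$
This proves (12).

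Choose $k$ with $1\le2^kh<2$. For $t\in[0,h)$ put $t_n=t+nh$, $0\le n<2^k$. As in the Rademacher–Menshov argument, the binary expansion of $n$ gives
$$w_{t_n}=w_t+\sum_{j<k}Q(I_{j,n})f,$$
where $I_{j,n}$ is empty or is an interval of the grid $t+2^jh\mathbb Z$ contained in $[0,3]$. The projections $Q_{t_n}$ are mutually orthogonal. For fixed $j$, group the indices $n$ that share the same $I_{j,n}$, and apply (12). Summing over $j$, we obtain
$$\Big(\sum_n\|Q_{t_n}W^{-1}\Gamma w_{t_n}\|^2\Big)^{1/2}\lesssim h^\varepsilon+kh^{4\delta}\lesssim h^\delta.$$
Averaging over $t\in[0,h)$ yields $[\![Q_tW^{-1}\Gamma w_t]\!]\lesssim h^\delta$. In the same way, (12) with $l=h$ yields $[\![\Gamma a_t]\!]\lesssim h^\delta$.

Finally $[\![Q_t(\Theta f-f)]\!]\lesssim\|\Theta f-f\|\lesssim h^\varepsilon$. Thus (11) gives
$$[\![\Theta_{r,\eta}a_t-a_{t+r}]\!]\lesssim h^\delta.$$
Comparing with the same estimate for $r=0$ proves (9). The same comparison proves (10) by the Cauchy–Schwarz inequality, because $[\![a_t]\!]\lesssim1$ and the first term on the right of (8) does not depend on $r$. ∎

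### C. Proof of Theorem 1

*Step 1: absolute continuity.* For $\|f\|_\varepsilon\le1$ put $\rho_h(t)=\mu([t,t+h])/h$. Since $2\rho_{2h}=\rho_h+\rho_h(\cdot+h)$, (10) gives $\|\rho_{2h}-\rho_h\|_{L^1(0,1)}\lesssim h^\delta$. Summing over dyadic scales shows that $\mu$ has a density $\rho$ on $(0,1)$, with
$$
\|\rho-\rho_h\|_{L^1(0,1)}\lesssim h^\delta. \tag{13}
$$
As $H^\varepsilon$ is dense, $Q$ is absolutely continuous. There is therefore a unitary map $F$ from $(L^2,\|\cdot\|_W)$ onto a direct integral $\int^\oplus\mathcal K_t\,dt$, with $FQ(E)=1_EF$. Set $n(t)=\dim\mathcal K_t\in\{0,1,\dots,\infty\}$.

*Step 2: $n\le m$.* For $\|f\|_\varepsilon\le1$ and all $s,r\ge0$,
$$\int_0^1\|Q([t-s+r,t+r])f-S_rQ([t-s,t])f\|^2dt\lesssim(s+r)^{1+2\delta}.$$
This is trivial if $s+r>1$. Otherwise, write $[t-s,t]$ as the difference of two intervals of lengths $s+r$ and $r$, and use (9) twice.

For $\lambda\ge1$ define
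$$g_t=\int_{-\infty}^te^{\lambda(s-t)}Q(ds)f=\lambda\int_0^\infty e^{-\lambda s}Q([t-s,t])f\,ds.$$
By Minkowski's inequality, $g_{t+r}-S_rg_t$ is $O((r+1/\lambda)^{1/2+\delta})$ in $L^2(dt)$ on $(0,1)$. Also $g_{t+r}-e^{-\lambda r}g_t\in\mathcal U_t$. Consequently the operator
$$\mathcal C=2\lambda\int_0^\infty e^{-\lambda r}(S_r-e^{-\lambda r})\,dr$$
satisfies $\int_0^1\|1_{<t}\mathcal Cg_t\|^2dt\lesssim\lambda^{-1-2\delta}$.

For any $g\in L^2$, put $\zeta=\int_0^\infty e^{-\lambda r}S_rg\,dr$. Then $\zeta'=g-\lambda\zeta$ and $\mathcal Cg=2\lambda\zeta-g$, whence
$$\|1_{<t}\mathcal Cg\|^2=\|1_{<t}g\|^2-2\lambda|\zeta(t)|^2.$$
The right side is the squared distance from $1_{<t}g$ to the $m$-dimensional space $\mathcal E_t=\{1_{<t}e^{\lambda\cdot}a:a\in\mathbb C^m\}$. Since $g_t=(\mathrm{Id}-\Pi_t)1_{<t}g_t$, the distance from $\sqrt{2\lambda}\,g_t$ to $(\mathrm{Id}-\Pi_t)\mathcal E_t$ tends to zero in $L^2(dt)$ as $\lambda\to\infty$.

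Apply this to $m+1$ functions $f_0,\dots,f_m\in H^\varepsilon$. The $W$-Gram matrix of the corresponding vectors $\sqrt{2\lambda}\,g_t$ is
$$2\lambda\int_{-\infty}^te^{2\lambda(s-t)}\big(Ff_i(s),Ff_j(s)\big)\,ds.$$
It converges a.e. to the Gram matrix of the $Ff_i(t)$. Along a subsequence, its distance to the matrices of rank at most $m$ tends to zero a.e. Hence the $Ff_i(t)$ are linearly dependent a.e. Letting the $f_i$ range over a countable dense set gives $n\le m$ a.e.

*Step 3: $n\ge m$.* For $a\in\mathbb C^m$ put
$$k_t^\lambda a=(\mathrm{Id}-\Pi_t)\big(\lambda^{1/2}e^{\lambda(\cdot-t)}1_{<t}\,a\big).$$
Let $0<\eta\le h\le1$ and $\Gamma_\lambda=[\Theta_{h/\lambda,\eta/\lambda},W]$. We claim that, for every integer $\lambda\ge1$,
$$
|\{t\in(0,1):n(t)<m\}|\lesssim h^\delta+\frac{\eta^\varepsilon}h+\frac1h\int_0^1\|\Gamma_\lambda k_t^\lambda\|\,dt. \tag{14}
$$

First let $\lambda=1$. Take $f(s)=e^s1_{s<2}\,a$, which lies in $H^\varepsilon$. For $t\le2$ we have $w_t=e^tk_t^1a$. Let $\mathsf G(t)$ be the matrix of the form $a\mapsto\|w_t\|_W^2$. As $w_t=f$ before $t$, we have $\mathsf G\ge\nu/2$ on $(0,1)$.

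Let $|a|=1$ and $t\in(0,1)$. We have $S_hf=e^{-h}f$ on $(-\infty,2)$, and $\|\Theta_{h,\eta}f-S_hf\|\lesssim\eta^\varepsilon$. By (6), also $\|e_t\|\lesssim\eta^\varepsilon$. So (7) gives
$$\|\Theta_{h,\eta}w_t-e^{-h}w_{t+h}\|\lesssim\eta^\varepsilon+\|\Gamma_1k_t^1\|.$$
Since $w_t$ and $Ww_t$ are bounded in $H^\varepsilon$, (8) shows that $\|\Theta_{h,\eta}w_t\|_W^2-\|w_t\|_W^2$ obeys the same bound in absolute value. Therefore
$$\|\mathsf G(t+h)-e^{2h}\mathsf G(t)\|\lesssim\eta^\varepsilon+\|\Gamma_1k_t^1\|.$$
Together with (13) and polarization, this bounds the $L^1(0,1)$ norm of
$$\mathsf G'-h^{-1}(e^{2h}-1)\mathsf G$$
by the right side of (14). The subtracted matrix is at least $\nu$. On the other hand, $\mathsf G'(t)$ is the matrix of $a\mapsto\|Ff(t)\|^2$, so it is singular wherever $n(t)<m$. Chebyshev's inequality proves (14) for $\lambda=1$. For general $\lambda$, apply this case to the zooms of $W$ on the intervals $(j/\lambda,(j+1)/\lambda)$, $0\le j<\lambda$, and average.

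It remains to bound the last term of (14). Decompose
$$k_t^\lambda a=\sum_{j\ge0}Q\big([t-\tfrac{j+1}\lambda,t-\tfrac j\lambda]\big)k_t^\lambda a.$$
The $j$th term depends only on the exponential before $t-j/\lambda$, so its norm is $O(e^{-j}|a|)$. For fixed $j$, and $t$ in a grid of step $1/\lambda$, these terms are $W$-orthogonal. Using (H2) and averaging over grids, we obtain
$$\Big(\int_0^1\|\Gamma_\lambda k_t^\lambda\|^qdt\Big)^{1/q}\lesssim\lambda^{-1/q}\,h/\eta.$$
In (14), let $\lambda\to\infty$, then $\eta\to0$, then $h\to0$. Thus $n\ge m$ a.e., and Theorem 1 follows. ∎

### D. Operators satisfying the hypotheses

**Proposition 1.** *Let $M:\mathbb R\to\mathcal L(Z)$ have finite $p$-variation, and let $D:L^2(\mathbb R;\mathbb C^m)\to L^2(\mathbb R;Z)$ be a bounded Fourier multiplier. Then multiplication by $M$ is bounded on $H^{1/(8p)}(\mathbb R;Z)$, and*
$$\|[\Theta_{r,\eta},M]D\|_{\mathfrak S_{4p}}\le c\,(1+r/\eta)$$
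*with $c$ independent of $r,\eta$.*

*Proof.* On scalar functions, $[\Theta_{r,\eta},1_{>s}]$ has squared Hilbert–Schmidt norm
$$\eta^{-2}\int_r^{r+\eta}t\,dt\le1+r/\eta.$$
In Fourier variables, composing with $D$ multiplies its kernel by the symbol of $D$, whose Hilbert–Schmidt norm is at most $\sqrt m\|D\|$. Hence a step function with $n\ge1$ jumps and supremum norm $b$ has norm $O(nb)$ on $H^{1/4}$. Its commutator, composed with $D$, has $\mathfrak S_2$ norm $O(nb(1+r/\eta))$. Both operators have norm $O(b)$ on $L^2$.

We now use a decomposition as in [16]. Make $M$ right-continuous by changing it on a countable set. Approximate it by a step function, starting a new step each time $M$ has moved by $2^{-k}$. Taking differences gives $M=\sum_{k\ge0}M_k$, where $M_k$ has $O(2^{kp})$ jumps and size $O(2^{-k})$. Interpolation with parameter $1/(2p)$ bounds the two required norms for $M_k$ by $O(2^{-k/2})$ and $O(2^{-k/2}(1+r/\eta))$. These bounds are summable. ∎

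Fourier multipliers commute with $\Theta_{r,\eta}$, and the operators satisfying (H1) and (H2) for some $\sigma,q$ form an algebra. Theorem 1 thus covers the class announced in the introduction. After time reversal, the theorem of [14] is the case $m=1$, $W=1_{<0}D1_{<0}+1_{>0}$.

## IV. Feedback and kernel associated with the regulator

### A. Hilbert space of controlled trajectories

Let $J_0\in\mathcal L(H)$ be self-adjoint, with $J_0+P(0)$ positive and invertible. Following [1], let $\mathcal H$ be the space of state trajectories on $[0,T]$, with
$$\|y\|_{\mathcal H}^2=\min\{(J_0y(0),y(0))+\mathcal J_0(y(0),u):u\text{ generates }y\}.$$
By (5), this is a Hilbert quotient of $H\times\mathcal U$ on which evaluations are continuous.

### B. The Riccati equation and the kernel

**Theorem 2.** *Let (2) be well-posed with $\dim U<\infty$. Assume (4), and let $M,N$ have finite $p$-variation for some $p<\infty$.*

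*(i) (Feedback.) There is an invertible $X\in\mathcal L(\mathcal U)$ with $W=X^*X$ and $X\mathcal U_t=\mathcal U_t$ for all $t$. The residual $v=X(u-O_sx)$ of a trajectory issued from $(s,x)$ satisfies*
$$
\int_s^t|v|^2d\tau=\int_s^t\ell_\tau(z,u)\,d\tau+(P(t)y(t),y(t))-(P(s)x,x). \tag{15}
$$
*The map $(x,u)\mapsto(x,v)$ and its inverse are bounded and causal, and $u$ is optimal if and only if $v=0$.*

*(ii) (Riccati equation.) There is a bounded $L:\mathcal D\to L^2(0,T;U)$ such that, for each $\xi=(x,a)\in\mathcal D$, the function $(P(\cdot)x,x)$ is absolutely continuous and*
$$
\tfrac d{dt}(P(t)x,x)+2\operatorname{Re}(P(t)x,Ax+Ba)+\ell_t(C\xi,a)=|(L\xi)(t)|^2\quad\text{a.e.} \tag{16}
$$
*Along a classical trajectory, $v$ is the $L^2$ limit of $\sum_j1_{(t_j,t_{j+1})}L(y(t_j),u(t_j))$ as the mesh tends to zero.*

*(iii) (Kernel.) There are linear, possibly unbounded, operators $B_P^*(\tau)$ from $H$ to $U$ such that, for all $t$ and $x$, the function $\tau\mapsto B_P^*(\tau)\Phi^*(t,\tau)x$ is defined a.e. and lies in $L^2(0,t;U)$. The kernel of $\mathcal H$ is given by*
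$$
\begin{aligned}
(K(s,t)x,x')={}&\big((J_0+P(0))^{-1}\Phi^*(t,0)x,\Phi^*(s,0)x'\big)\\
&+\int_0^{\min(s,t)}\big(B_P^*(\tau)\Phi^*(t,\tau)x,\,B_P^*(\tau)\Phi^*(s,\tau)x'\big)\,d\tau.
\end{aligned} \tag{17}
$$

Equation (16) is the finite-horizon counterpart of the algebraic Riccati equation in Lur'e form [7], [8]. In the sense of (ii), extended by continuity to all trajectories, the optimal feedback law is $L(t)(y(t),u(t))=0$. Part (i) says that this loop is well-posed.

*Proof.* (i) We first replace $D$ by a bounded Fourier multiplier. For large $\gamma$, the operator $D_\gamma=e^{-\gamma t}De^{\gamma t}$ is one. Choose $\chi\in C_c^\infty(\mathbb R)$ equal to $e^{\gamma t}$ near $[-T,T]$. Multiplying the convolution kernel of $D_\gamma$ by $\chi$ convolves its symbol with an integrable function. This gives a bounded multiplier whose compression to $(0,T)$ is that of $D$. We still call it $D$.

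Extend $M$ by zero and $N$ by the identity outside $[0,T]$. By Proposition 1,
$$1_{[0,T]}D^*MD1_{[0,T]}+N$$
satisfies (H1) and (H2). This operator is $\mathrm{Id}\oplus W\oplus\mathrm{Id}$, so the factor given by Theorem 1 restricts to the required $X$. Note that $X\Pi_t=1_{>t}X$.

Put $\Psi_s=-XO_s$, so that $v=\Psi_sx+Xu$. For $t\ge s$, the control $\tilde u=1_{<t}u+O_ty(t)$ minimizes $\mathcal J_s(x,\cdot)$ on $u+\mathcal U_t$. By (5), $u-\tilde u=\Pi_t(u-O_sx)$. Applying $X$ gives
$$
1_{>t}v=\Psi_ty(t)+X1_{>t}u. \tag{18}
$$
Thus restricting a trajectory restricts its residual. Subtracting (5) at time $t$ from (5) at time $s$ yields (15). The other assertions follow from the properties of $X$.

(ii) Fix $\xi=(x,a)$ and put $g=Ax+Ba$. Let $(y,z,v)$ be the trajectory and residual issued from $(0,x)$ with constant control $a$. Let $(y^r,z^r,\Psi_rg)$ be those issued from $(r,g)$ with zero control, extended by zero before $r$. Since $(y',z')=(y^0,z^0)$, time invariance gives
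$$
y(t)-\int_0^ty^r(t)\,dr=x,\qquad z-\int_0^Tz^r\,dr=C\xi. \tag{19}
$$
Define the bounded operator $L$ by the same superposition:
$$L\xi=v-\int_0^T\Psi_rg\,dr.$$
Polarize (15), and apply it to each pair of these trajectories, from the later of their starting times up to $t$. Then superpose as in (19). The terms at time $t$ add up to $(P(t)x,x)$. Those at the starting times add up to
$$(P(0)x,x)-2\operatorname{Re}\int_0^t\Big(P(r)\Big[y(r)-\int_0^ry^{r'}(r)\,dr'\Big],g\Big)dr,$$
and the bracket equals $x$. Hence
$$\int_0^t\big(|L\xi|^2-\ell_r(C\xi,a)\big)dr=(P(t)x,x)-(P(0)x,x)+2\operatorname{Re}\int_0^t(P(r)x,g)\,dr,$$
which is (16).

By (18) and (19),
$$1_{>t}L\xi=\Psi_tx+X1_{>t}a-\int_t^T\Psi_rg\,dr.$$
Now take any classical trajectory, with residual $v$. On $I=(t_j,t_{j+1})$, causality gives
$$v-L(y(t_j),u(t_j))=X1_I(u-u(t_j))+\int_I\Psi_ry'(t_j)\,dr.$$
The $L^2(I)$ norm of the right side is at most a constant times $|I|\,(\|u'\|_{L^2(I)}+\|y'(t_j)\|)$. The sum of the squares tends to zero with the mesh.

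(iii) Let $\mathfrak B_tu$ be the state at time $t$ issued from $y(0)=0$, and put $E_t=\mathfrak B_tX^{-1}$. In the coordinates $(x,v)$ we have $y(t)=\Phi(t,0)x+E_tv$, and the total cost is $((J_0+P(0))x,x)+\|v\|^2$. Composing evaluation at $s$ with the adjoint of evaluation at $t$ gives
$$K(s,t)=\Phi(s,0)(J_0+P(0))^{-1}\Phi^*(t,0)+E_sE_t^*.$$
By (18), a trajectory whose residual vanishes after $\tau$ is optimal after $\tau$. Thus $E_t1_{<\tau}=\Phi(t,\tau)E_\tau$ for $\tau\le t$, that is,
$$E_\tau^*\Phi^*(t,\tau)x=1_{<\tau}E_t^*x.$$
In the spirit of the Lebesgue extension of G. Weiss [17], set
$$B_P^*(\tau)x=\lim_{\eta\downarrow0}\frac1\eta\int_{\tau-\eta}^\tau(E_\tau^*x)(r)\,dr$$
for those $x$ for which the limit exists. At each Lebesgue point $\tau<t$ of $E_t^*x$ we get $B_P^*(\tau)\Phi^*(t,\tau)x=(E_t^*x)(\tau)$. Since $E_t^*x$ vanishes after $t$, (17) follows. ∎

### C. Example of a delayed observation

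If $B$ is bounded, $z=y$ and $N\ge\nu$, one may take $B_P^*=N^{-1/2}B^*$, and (17) becomes (1). In general this choice is wrong.

Consider $\partial_ty=\partial_sy$ on $(0,1)$, with $y(t,1)=u(t)$, $z(t)=y(t,0)$, $M=N=1$ and $T=2$. The optimal control is always zero. An input applied before time $1$ is paid for a second time when it exits. So $W$ is multiplication by $2$ on $(0,1)$ and by $1$ on $(1,2)$. On continuous states, $B_P^*(\tau)x$ equals $x(1)/\sqrt2$ for $\tau<1$ and $x(1)$ for $\tau>1$. The effective control weight depends on time, although all the data are constant.

### D. Solving control problems

Under the assumptions of Theorem 2, consider an objective depending on $y(t_1),\dots,y(t_n)$ and strictly increasing in $\|y\|_{\mathcal H}$. It may include state constraints at these times. By the representer theorem [18], any minimizer has the form $\sum_iK(\cdot,t_i)x_i$. The proof of (iii) shows that it is produced by the closed loop with initial state $(J_0+P(0))^{-1}\sum_i\Phi^*(t_i,0)x_i$ and external input
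$$v(\tau)=\sum_{i:\,t_i>\tau}B_P^*(\tau)\Phi^*(t_i,\tau)x_i.$$

## V. Two systems without causal factorization

**Theorem 3.** *In each of the following classes there is a well-posed transport system, with a cost satisfying (4), for which $Q$ is not absolutely continuous:*

*(a) $\dim U=\infty$, $N=\mathrm{Id}$, and $M$ constant and indefinite;*

*(b) $\dim U=1$, $z=y$, $N\ge\frac12$ affine in time, and $M\ge0$ continuous in operator norm.*

*For these systems there is no factor $X$ as in Theorem 2(i), no bounded $L$ satisfying (16), and no family $B_P^*$ as in Theorem 2(iii).*

### A. Each conclusion forces absolute continuity

In both examples $\mathfrak B_T$ will be an isomorphism. We check that each of the three conclusions then makes $Q$ absolutely continuous.

A factor $X$ gives $\|Q([0,t])u\|_W^2=\int_0^t|Xu|^2$.

Suppose that (16) holds with $L$ bounded. Then $(\xi,\xi')\mapsto(P(\cdot)x,x')$ is bounded from $\mathcal D\times\mathcal D$ to $W^{1,1}(0,T)$. For $u\in C_c^\infty(0,T;U)$ and $y(0)=0$, the pair $(y',u')$ is continuous in $\mathcal D$. So
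$$(P(t)y(t),y(t))=\int_0^t\!\!\int_0^t(P(t)y'(r),y'(r'))\,dr\,dr'$$
is absolutely continuous. Adding $\int_0^t\ell_\tau\,d\tau$ gives $\|Q([0,t])u\|_W^2$, and such controls are dense.

Finally, let $\dagger$ denote the adjoint for the $W$-norm. By (5), the part of $K$ corresponding to zero initial state is always $K^1(s,t)=\mathfrak B_s\mathfrak B_t^\dagger$. Moreover $\Phi(T,t)\mathfrak B_t=\mathfrak B_TQ([0,t])$. Evaluating the form of $K^1(t,t)$ at $\Phi^*(T,t)x$, formula (17) would give
$$\|Q([0,t])\mathfrak B_T^\dagger x\|_W^2=\int_0^t|B_P^*(\tau)\Phi^*(T,\tau)x|^2d\tau.$$
Since $\mathfrak B_T^\dagger$ is onto, $Q$ would again be absolutely continuous.

### B. Infinitely many inputs: proof of (a)

We build a control whose cheapest continuation cost is exactly the Cantor function. The idea is to store a signal in the gaps of the Cantor set, from which it can be read back causally.

*A delayed reproducing formula.* We use a one-sided Calderón formula of the kind introduced by Rychkov [19]. Take $\varphi\in C_c^\infty(1,2)$ with $\hat\varphi(0)=\int\varphi=1$. Put $\pi_k(\omega)=\hat\varphi(2^{-k}\omega)$ for $k\ge0$, put $\pi_{-1}=0$, and define
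$$\hat\alpha_k=\pi_k-\pi_{k-1},\qquad\hat\beta_k=3(\pi_k+\pi_{k-1})-2(\pi_k^2+\pi_k\pi_{k-1}+\pi_{k-1}^2).$$
The kernels $\alpha_k,\beta_k$ are supported in $[2^{-k},\infty)$, and
$$\sum_{k\le n}\hat\alpha_k\hat\beta_k=3\pi_n^2-2\pi_n^3\longrightarrow1.$$
For $k\ge1$, both symbols are fixed Schwartz functions of $2^{-k}\omega$ that vanish at zero. Hence, for all $k\ge0$,
$$|\hat\alpha_k(\omega)|+|\hat\beta_k(\omega)|\le c_1\,2^{-|k-\log_2(1+|\omega|)|}.$$
Let $U=\ell^2(\mathbb N;L^2(\mathbb R))$. The maps $\alpha f=(\alpha_k*f)_k$ and $\beta g=\sum_k\beta_k*g_k$ are bounded, and $\beta\alpha=\mathrm{Id}$. The operator
$$G=\beta^*\beta+(\mathrm{Id}-\alpha\beta)^*(\mathrm{Id}-\alpha\beta)$$
is coercive on $U$, since $\|g\|\le\|g-\alpha\beta g\|+\|\alpha\|\|\beta g\|$.

The $(i,k)$ block of $G-\mathrm{Id}$ has norm $O(2^{-|i-k|})$. Let $\Lambda=\operatorname{diag}(3^{k/2})$. As $\sqrt3<2$, Schur's test shows that
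$$\tilde G=\Lambda^{-1}(G-\mathrm{Id})\Lambda$$
is bounded.

*Placement in the gaps.* Let $c:[0,3]\to[0,1]$ be zero on $[0,1]$, the translated Cantor function on $[1,2]$, and one on $[2,3]$. Split $U$ orthogonally into components indexed by $j=(k,b)$, $b\in2^{-k}\mathbb Z$, where $g_j$ is the restriction of $g_k$ to $[b,b+2^{-k})$.

Let $\bar b$ be the point of $[0,1]$ nearest to $b$. The level set $\{c=\bar b\}$ is an interval of length at least $3^{-k}$. Fix a real $\psi\in C_c^\infty(0,1)$ of unit $L^2$ norm. Let $\psi_j$ be a translate of $3^{k/2}\psi(3^k\cdot)$ supported in the interior of that interval. Then $(\iota g)_j=\psi_j(\cdot)g_j$ defines an isometry $\iota:U\to L^2(0,3;U)$.

*The system.* Take $T=3$, $H=L^2(0,3;U)$, and
$$\partial_ty=\partial_sy,\qquad y(t,3)=u(t).$$
Thus $\mathfrak B_T=\mathrm{Id}$. The output $z=(z^1,z^2)\in U\times U$ is
$$z_j^1=3^{k/2}\int_0^3\psi_jy_j\,ds,\qquad z_j^2=-3^{-k/2}\int_0^3\psi_j'y_j\,ds.$$
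Each component is a convolution of the concatenated initial state and input with a kernel of $L^1$ norm $\|\psi\|_{L^1}$ or $\|\psi'\|_{L^1}$. By Young's inequality the system is well-posed.

Choose the constant running cost
$$\ell(z,u)=|u|^2+2\operatorname{Re}(\tilde Gz^2,z^1).$$
With $g(t)=\iota^*y(t)$ we have $z^1=\Lambda g$ and $z^2=\Lambda^{-1}g'$. If the data have finitely many nonzero components, the second term of $\ell$ is therefore the derivative of $((G-\mathrm{Id})g,g)$. By density,
$$\mathcal J_0(0,u)=\|u-\iota\iota^*u\|^2+(G\iota^*u,\iota^*u)$$
for all $u$. This proves (4).

*The singular trajectory.* Let $f=1_{(0,1)}$ and $u=\iota\alpha f$. We claim that
$$\|Q([0,t])u\|_W^2=c(t).$$

For the upper bound, put $f_t=1_{(0,c(t))}$. The component $(\alpha f)_j$ depends only on the values of $f$ before $b$. If $\psi_j$ is not zero on $(0,t)$, then $\bar b\le c(t)$, so either $b\le c(t)$ or $f_t=f$. In both cases $(\alpha f_t)_j=(\alpha f)_j$. Hence $\iota\alpha f_t$ agrees with $u$ before $t$. Its cost is $\|f_t\|^2=c(t)$.

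For the lower bound, let $c(t)>0$, and let $\tilde u$ agree with $u$ before $t$. If $b<c(t)$, then $\psi_j$ is supported before $t$. Thus $\iota^*\tilde u=\alpha f$ on $(-\infty,c(t))$. By causality of $\beta$, we get $\beta\iota^*\tilde u=f$ on that interval. The cost of $\tilde u$ is at least $\|\beta\iota^*\tilde u\|^2\ge c(t)$. This proves the claim, and (a). ∎

### C. One input and a continuous weight: proof of (b)

We use the following case of Davidson's similarity theorem [20, Thm. 13.20]. For every increasing homeomorphism $\theta$ of $[0,1]$, some invertible $Y$ on $L^2(0,1)$ maps each $L^2(t,1)$ onto $L^2(\theta(t),1)$. One can choose $Y$ to be a unitary plus a compact operator of arbitrarily small norm.

Take $\theta$ singular. Then $G_1=Y^*Y-\mathrm{Id}$ is compact and as small as we wish. Let $T=2$, $H=L^2(0,2)$, $\partial_ty=\partial_sy$, $y(t,2)=u(t)$ and $z=y$. Again $\mathfrak B_T=\mathrm{Id}$.

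For $t\in[1,2]$ define $V_t:H\to L^2(0,1)$ by $(V_tx)(s)=x(s+2-t)$. Then $V_ty(t)=u|_{(0,1)}$. Choose $\chi\in C_c(1,2)$ with integral one, and set
$$M(t)=\tfrac14\mathrm{Id}+\chi(t)V_t^*G_1V_t,\qquad N(t)=\tfrac{2+t}4.$$
Since $G_1$ is compact and $V_t^*$ is strongly continuous, $M$ is continuous in norm. It is nonnegative if $G_1$ is small.

From zero initial state, $\int_0^2\|y\|^2dt=\int_0^2(2-t)|u|^2dt$. Hence $W=Y^*Y\oplus\mathrm{Id}$. For $u=Y^{-1}1$, extended by zero, we get $\|Q([0,t])u\|_W^2=\theta(t)$ for $t\le1$. This function is not absolutely continuous. ∎

## Conclusion

For finitely many inputs, coercive running costs and weights of finite $p$-variation, well-posedness of the time-invariant dynamics suffices for the feedback, the Riccati equation and the closed-loop kernel formula. The operator $N^{-1/2}B^*$ of [1] must be replaced by an operator $B_P^*$ determined by the factorization.

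With constant weights, Theorems 2 and 3 show that these conclusions hold for all coercive problems with input space $U$ exactly when $\dim U<\infty$. Under boundary control, the bounded measurable weights allowed in [1] are too rough even for one input. We have not treated time-dependent generators, general terminal costs, or sign-definite weights with infinitely many inputs.
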